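\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\T}{\mathbf T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Coverage of Monte Carlo Confidence Sets for Identified Sets:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Chen, Christensen and Tamer build a confidence set for an identified set by cutting the sample criterion at a quantile of its quasi-posterior distribution. Their main theorem says that the asymptotic coverage of this set is exact in regular models, and at least nominal when the local parameter space is a convex cone. Their proof combines a Bernstein--von Mises theorem for the quasi-likelihood ratio with a Gaussian correlation result imported from a separate article. We give a short, self-contained proof. It rests on one upper bound for quasi-posterior probabilities. The denominator of that bound is cancelled by a Gaussian inequality, which we obtain from a rotation and a reflection. The argument also applies to models with singularities.
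\end{abstract}

\section{Introduction}

When a population criterion may have many maximizers, the right critical value for a quasi-likelihood ratio (QLR) depends on a dimension and a cone that the researcher may not know. \citet{CCT} (CCT hereafter) let the quasi-posterior supply this critical value. Their main result, Theorem 4.1,\footnote{Numbers of CCT's results refer to the September 2017 version of arXiv:1605.00499.} shows that the resulting confidence set (CS) covers the identified set with at least the nominal probability in large samples. Coverage is exact if the reduced-form parameter is not on a boundary. The purpose of this paper is to prove that theorem more simply.

CCT first expand the maximized criterion to obtain an expansion of the QLR (their Lemma F.1). Through a chain of two-sided bounds on ratios of integrals, they then approximate the posterior distribution function of the QLR, uniformly in its argument (their Lemma 4.1). Finally, they compare that approximation with the sampling distribution of the QLR by citing \citet{ChenGao}.

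Three observations shorten this route. First, the CS does not change when a constant is added to the criterion. We can therefore center the criterion at the constant in its assumed expansion, and its maximum never has to be analyzed. Second, the posterior distribution of the QLR need not be determined. It is enough that the recentered local parameter falls in a set $A$ with posterior probability at most about $\nu(A)/\nu(K)$, where $\nu$ is standard Gaussian measure and $K$ is a translate of the local cone. Taking $A$ to be the part of a ball inside $K$ gives validity, and taking the complement of a ball gives exactness. Third, the inequality that cancels $\nu(K)$ has a direct proof. The squared norm of the projection onto a cone has its gradient in the cone, and a step in such a direction cannot leave $K$.

Beyond basic facts on weak convergence and normal vectors, the proof uses only two properties of convex sets: projection onto a closed one is continuous, and their boundaries are Lebesgue null.

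\paragraph{Literature Review.} Level sets of a criterion were studied as CSs for identified sets by \citet{CHT}, and quasi-posteriors for point-identified models by \citet{CH}. The procedure, the local reparameterization and the coverage statements below are all due to CCT. Bernstein--von Mises theorems at a boundary, for identified models, are in \citet{BG} and \citet{Brunel}. The idea that a one-sided comparison of probability densities suffices is the one behind the lemma of \citet{Scheffe}.

The inequality in Lemma \ref{l:cone} is the one CCT take from Theorem 2 of \citet{ChenGao}, who obtain it as an application of a reverse correlation inequality for sums of convex sets and cones. We know that article only through its statements and their use in CCT, and we claim no priority for the inequality or for proving it by interpolation. Signing a Gaussian covariance by interpolation goes back to \citet{Slepian}, \citet{Pitt} and \citet{JPP}. The rotation we use is the one in the Maurey--Pisier proof of Gaussian concentration \citep{Pisier}. Pairing it with a reflection lets us work with the indicator of $K$ as it is, without polyhedral approximation or integration by parts. The gradient formula for the projection is classical \citep{Moreau} and is rederived below.

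\medskip

Section \ref{s:proc} recalls the procedure. Section \ref{s:large} states the assumptions, the two lemmas and the theorem, followed by two by-products. Section \ref{s:ex} gives an example that explains how the term ``local neighborhood'' must be read, and Section \ref{s:conc} concludes. The complete proof of the main theorem is Appendix \ref{a:main}.

\section{Description of the Procedure}\label{s:proc}

Let $L$ be a population criterion on a parameter space $\Theta$. Its nonempty set of maximizers is the identified set $\Theta_I$. A sample criterion $L_n$, computed from data $\mathbf X_n$, and a prior $\Pi$ determine the quasi-posterior
\[
 \mathrm d\Pi_n(\theta)=\frac{e^{nL_n(\theta)}\dd\Pi(\theta)}{\int_\Theta e^{nL_n}\dd\Pi}\,.
\]
We suppress the conditioning on $\mathbf X_n$. The QLR is $Q_n(\theta)=2n[L_n(\hat\theta)-L_n(\theta)]$, with $\hat\theta$ an approximate maximizer of $L_n$. Fix $\alpha\in(0,1)$. The $\alpha$ quantile of a distribution function $F$ is $\inf\{z:F(z)\ge\alpha\}$.

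\bigskip
\centerline{\sc [Procedure 1 of CCT]}
\begin{enumerate}
\item Simulate $\theta^1,\dots,\theta^B$ from $\Pi_n$.
\item Let $\xi^{mc}_{n,\alpha}$ be the $\alpha$ quantile of $Q_n(\theta^1),\dots,Q_n(\theta^B)$.
\item Report $\wh\Theta_\alpha=\{\theta\in\Theta:Q_n(\theta)\le\xi^{mc}_{n,\alpha}\}$.
\end{enumerate}

We write $\xi^{post}_{n,\alpha}$ for the exact $\alpha$ quantile of $Q_n$ under $\Pi_n$. Adding a data-dependent constant to $Q_n$ shifts both quantiles by that constant. Thus, as CCT note, $\wh\Theta_\alpha$ does not depend on $\hat\theta$.

\section{Large Sample Properties}\label{s:large}

Throughout, $Z\sim N(0,I_d)$ has law $\nu$, $B_r$ is the closed ball of radius $r$ about the origin, and ``wpa1'' means with probability approaching one. As in CCT, the sets and functions that appear are taken to be measurable.

\subsection{Coverage properties of $\wh\Theta_\alpha$}

The setting has a fixed neighborhood $\Theta_I^N$ of $\Theta_I$ and a reduced-form map $\gamma:\Theta_I^N\to\Gamma\subseteq\R^d$ that vanishes exactly on $\Theta_I$. There are local neighborhoods $\Theta_{osn}$, with $\Theta_I\subseteq\Theta_{osn}\subseteq\Theta_I^N$ for large $n$, whose rescaled images $T_{osn}=\sqrt n\,\gamma(\Theta_{osn})$ \emph{cover} a closed convex cone $T$. This means that, for some $k_n\to\infty$,
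\begin{equation}\label{e:cover}
 \text{the sets } C_n=T_{osn}\cap B_{k_n}\text{ are convex and increasing, and } T=\overline{\textstyle\bigcup_n C_n}\,.
\end{equation}
The $\Theta_{osn}$ are understood as neighborhoods in the reduced-form parameter, in the sense that
\begin{equation}\label{e:nbhd}
 \Pi\text{-almost every }\theta\in\Theta_I^N\text{ with }\sqrt n\,\gamma(\theta)\in C_n\text{ belongs to }\Theta_{osn}\,.
\end{equation}
If these sets are random, the conditions are to hold almost surely. Let $\T x$ be the point of $T$ nearest to $x$, and let $F_T$ be the distribution function of $\|\T Z\|^2$.

\begin{assumption}\label{a:rate} (Posterior contraction)\\
$\Pi_n(\Theta\setminus\Theta_{osn})=o_\p(1)$.
\end{assumption}

\begin{assumption}\label{a:quad} (Local quadratic approximation)\\
We have $\delta_n:=\sup_{\Theta_{osn}}\|\gamma\|\to0$. For some statistics $\ell_n$ and $t_n=\T\V_n$, where $\V_n\rightsquigarrow N(0,\Sigma)$, the functions
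\[
 R_n(\theta)=2\ell_n+\|t_n\|^2-2nL_n(\theta),\qquad U_n(\theta)=\sqrt n\,\gamma(\theta)-t_n
\]
satisfy $\varepsilon_n:=\sup_{\Theta_{osn}}\big|R_n-\|U_n\|^2\big|=o_\p(1)$.
\end{assumption}

\begin{assumption}\label{a:prior} (Prior)\\
(i) The integral $\int_\Theta e^{nL_n}\dd\Pi$ is almost surely finite.\\
(ii) For some $\delta>0$, the image $\Pi_\Gamma$ of $\Pi|_{\Theta_I^N}$ under $\gamma$ has a Lebesgue density $\pi_\Gamma$ on $\Gamma\cap B_\delta$ that is continuous and positive there.
\end{assumption}

\begin{assumption}\label{a:mc} (MC convergence)\\
$\xi^{mc}_{n,\alpha}-\xi^{post}_{n,\alpha}=o_\p(1)$.
\end{assumption}

\paragraph{Discussion of Assumptions:} These are CCT's Assumptions 4.1(ii), 4.2, 4.3 and 4.4. We write $d$ for their $d^*$ and $t_n$ for their $\sqrt n\hat\gamma_n$, and we have multiplied their expansion by $-2$. We omit their Assumption 4.1(i) on $\hat\theta$ and the first half of their definition of covering, since neither is needed. We also allow $T$ to have zero volume, a case their proof excludes.

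Condition (\ref{e:nbhd}) records a convention that CCT use without displaying it. The proof of their Lemma 4.1 rewrites $\Pi$-integrals over $\Theta_{osn}$ as $\Pi_\Gamma$-integrals over $\gamma(\Theta_{osn})$. That step is (\ref{e:nbhd}) with the larger set $T_{osn}$ in place of $C_n$. The condition is automatic for neighborhoods such as $\{\theta:\|\gamma(\theta)\|\le r_n/\sqrt n\}$. Section \ref{s:ex} shows that the theorem would be false if it were dropped.

\medskip

The first lemma is all that we need to know about the quasi-posterior on $\Theta_{osn}$.

\begin{lemma}\label{l:post}
Let Assumptions \ref{a:quad} and \ref{a:prior} hold and let $\nu(T)>0$. Then there are $\rho_n=1+o_\p(1)$ such that wpa1, for all Borel sets $A\subseteq\R^d$,
\[
 \Pi_n\big(\{\theta\in\Theta_{osn}:U_n(\theta)\in A\}\big)\le\rho_n\,\frac{\nu(A)}{\nu(T-t_n)}\,.
\]
\end{lemma}

The second lemma cancels the denominator. It is an identity when $T=\R^d$, so it matters only at a boundary.

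\begin{lemma}\label{l:cone}
Let $K$ be a translate of a closed convex cone $T\subseteq\R^d$. Then for every $z\in\R$,
\[
 \nu\big(\{u\in K:\|u\|^2\le z\}\big)\le\nu(K)\,F_T(z)\,.
\]
\end{lemma}

Together they give Theorem 4.1 of CCT.

\begin{theorem}\label{t:main}
Suppose that Assumptions \ref{a:rate}--\ref{a:mc} hold, that $\Sigma=I_d$, and that $F_T$ is continuous at its $\alpha$ quantile. Then:\\
(i) $\liminf_{n\to\infty}\p(\Theta_I\subseteq\wh\Theta_\alpha)\ge\alpha$;\\
(ii) $\lim_{n\to\infty}\p(\Theta_I\subseteq\wh\Theta_\alpha)=\alpha$ when $T=\R^d$.
\end{theorem}

\subsubsection{Models with singularities}

CCT's Assumptions 4.2$'$ and 4.3$'$ add a second reduced-form parameter $\gamma_\perp$, with values in a subset $\Gamma_\perp$ of a Euclidean space. Now it is the pair $(\gamma,\gamma_\perp)$ that vanishes exactly on $\Theta_I$. The conditions above change as follows.
\begin{itemize}
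\item The pair tends to zero uniformly on $\Theta_{osn}$ and maps that set onto a product $\gamma(\Theta_{osn})\times D_n$.
\item The error is $\varepsilon_n=\sup_{\Theta_{osn}}|R_n-\|U_n\|^2-2f_{n,\perp}(\gamma_\perp)|$, for possibly random functions $f_{n,\perp}\ge0$ with $f_{n,\perp}(0)=0$.
\item Assumption \ref{a:prior}(ii) refers to the joint density of the pair on $\Gamma\times\Gamma_\perp$ near zero.
\item Convention (\ref{e:nbhd}) applies to those $\theta$ that also have $\gamma_\perp(\theta)\in D_n$.
\end{itemize}
The same proof then yields Theorem 4.2 of CCT.

\begin{theorem}\label{t:sing}
Part (i) of Theorem \ref{t:main} remains true after these changes.
\end{theorem}

\subsection{Coverage properties for subvectors}

Lemma \ref{l:post} holds for every Borel set, so it also handles CCT's Procedure 2 when $T=\R^d$. Write $\theta=(\mu,\eta)$ and let $M_I$ be the projection of $\Theta_I$ onto $\mu$. Let $M(\theta)$ be the projection of the parameters observationally equivalent to $\theta$, so that $M(\theta)=M_I$ on $\Theta_I$. The CS is $\wh M_\alpha=\{\mu:\inf_\eta Q_n(\mu,\eta)\le\xi^{mc,p}_{n,\alpha}\}$. Its cutoff is assumed to be within $o_\p(1)$ of the posterior $\alpha$ quantile of $\sup_{\mu\in M(\theta)}\inf_\eta Q_n(\mu,\eta)$.

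Put $S_n(\theta)=\sup_{\mu\in M(\theta)}\inf_\eta R_n(\mu,\eta)$. CCT's Assumption 4.5 asks for a measurable $f$ with
\begin{equation}\label{e:profile}
 \sup\nolimits_{\Theta_{osn}}|S_n-f(-U_n)|=o_\p(1)\,.
\end{equation}

\begin{proposition}\label{p:sub}
Let (\ref{e:profile}) and Assumptions \ref{a:rate}--\ref{a:prior}, or their singular versions, hold with $\Sigma=I_d$ and $T=\R^d$. Suppose that $f(\V_n)\rightsquigarrow f(Z)$, and that the distribution function $G$ of $f(Z)$ is continuous at its $\alpha$ quantile and exceeds $\alpha$ to the right of it. Then $\p(M_I\subseteq\wh M_\alpha)\to\alpha$.
\end{proposition}

This is CCT's Theorem 4.3(ii), with two properties used in their proof stated as hypotheses: the convergence of $f(\V_n)$ and the uniqueness of the quantile. We do not treat subvectors when $T\ne\R^d$.

\section{An Example}\label{s:ex}

This example shows that ``local neighborhood'' cannot be read in a purely topological sense. Let $\Theta=\Theta_I^N=[-1,1]\times[0,1]$ carry the uniform prior. Take $L(\theta)=-\theta_1^2/2$, $\gamma(\theta)=\theta_1$, $\V_n\sim N(0,1)$ and $\xi^{mc}_{n,\alpha}=\xi^{post}_{n,\alpha}$. Define
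\begin{align*}
 \Theta_{osn}&=\{|\theta_1|\le n^{-1}\}\cup\{|\theta_1|\le n^{-1/4},\ \theta_2\le n^{-1}\},\\
 nL_n(\theta)&=-\tfrac12(\sqrt n\,\theta_1-\V_n)^2-\sqrt n\,\ind\{\theta\notin\Theta_{osn}\}.
\end{align*}
On the first piece of $\Theta_{osn}$, which has area $2/n$, we have $e^{nL_n}=e^{-\V_n^2/2}(1+o_\p(1))$ uniformly. The integral of $e^{nL_n}$ over the rest of $\Theta$ is $O(n^{-3/2})$. So $\Pi_n$ is within $o_\p(1)$, in total variation, of the uniform law on the first piece. All of CCT's displayed conditions hold with $T=\R$, but (\ref{e:nbhd}) fails.

On the first piece $Q_n$ is strictly monotone in $\theta_1$ wpa1. The posterior probability that $Q_n$ is below its value on $\Theta_I$ therefore tends to $1/2$ in probability. Hence coverage tends to $0$ for $\alpha<1/2$ and to $1$ for $\alpha>1/2$.

\section{Conclusion}\label{s:conc}

The coverage of CCT's confidence set follows from an upper bound on the quasi-posterior and one Gaussian inequality, both of which have short direct proofs. The proof also locates the source of conservativeness at a boundary. A translate of the local cone is closed under moves in the direction in which the limiting QLR grows fastest.

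\appendix

\section{Proofs}

\subsection{Proofs of the lemmas and the main theorem}\label{a:main}

\begin{proof}[\textbf{Proof of Lemma \ref{l:post}}]
Let $a_n$ and $b_n$ be the infimum and supremum of $\pi_\Gamma$ on $\Gamma\cap B_{\delta_n}$. Both tend to $\pi_\Gamma(0)>0$. Assumption \ref{a:quad} and the substitution $u=\sqrt n\gamma-t_n$ give
\begin{align}
 \int_{\Theta_{osn}\cap\{U_n\in A\}}e^{-R_n/2}\dd\Pi&\le e^{\varepsilon_n/2}\,b_n\,(2\pi/n)^{d/2}\,\nu(A),\label{e:num}\\
 \int_{\Theta}e^{-R_n/2}\dd\Pi&\ge e^{-\varepsilon_n/2}\,a_n\,(2\pi/n)^{d/2}\,\nu(C_n-t_n).\label{e:den}
\end{align}
For (\ref{e:den}) we kept only the $\theta$ with $\sqrt n\gamma(\theta)\in C_n$ and used (\ref{e:nbhd}). Since $\mathrm d\Pi_n\propto e^{-R_n/2}\dd\Pi$, dividing proves the lemma, provided that $\nu(C_n-t_n)/\nu(T-t_n)=1+o_\p(1)$.

To check this, put $E_n=T\setminus C_n$. By (\ref{e:cover}) these sets decrease to a subset of the boundary of the convex set $\bigcup_nC_n$, so $\nu(E_n)\to0$. Also $T-t_n\supseteq T$, because $t_n\in T$. By Cauchy--Schwarz and $t_n=O_\p(1)$,
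\[
 \frac{\nu(E_n-t_n)}{\nu(T-t_n)}
 \le\frac1{\nu(T)}\int_{E_n}e^{\langle t_n,x\rangle-\|t_n\|^2/2}\dd\nu(x)
 \le\frac{e^{\|t_n\|^2/2}\,\nu(E_n)^{1/2}}{\nu(T)}=o_\p(1).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:cone}}]
The point $\T x$ is the nearest to $x$ among its own nonnegative multiples, so it is orthogonal to $x-\T x$. Hence
\[
 \|\T x\|^2=\|x\|^2-\|x-\T x\|^2=\max_{t\in T}\big(2\langle t,x\rangle-\|t\|^2\big),
\]
with the maximum attained at $\T x$. Trying each of $\T x$ and $\T y$ in the maximum for the other point gives
\[
 2\langle\T x,y-x\rangle\le\|\T y\|^2-\|\T x\|^2\le2\langle\T y,y-x\rangle.
\]
As $\T$ is continuous, $\nabla\|\T x\|^2=2\T x$. For $\lambda>0$ define
\[
 g(x)=\exp\big(-\lambda(\|\T x\|^2-z)_+^2\big),\qquad
 v(x)=-\nabla g(x)=4\lambda(\|\T x\|^2-z)_+\,g(x)\,\T x.
\]
The field $v$ is bounded, continuous and takes values in $T$. We claim that
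\begin{equation}\label{e:cov}
 \E[\ind_K(Z)g(Z)]\le\nu(K)\,\E g(Z).
\end{equation}
This suffices: $g(x)=1$ when $\|x\|^2\le z$, since $\|\T x\|\le\|x\|$, and $\E g(Z)\to F_T(z)$ as $\lambda\to\infty$.

\emph{Rotation.} Let $Y$ be an independent copy of $Z$. For $s\in[0,\pi/2]$ put
\[
 Z_s=Z\cos s+Y\sin s,\qquad Y_s=Z\sin s-Y\cos s.
\]
The path $Z_s$ runs from $Z$ to $Y$ with velocity $-Y_s$, so $g(Y)-g(Z)=\int_0^{\pi/2}\langle v(Z_s),Y_s\rangle\dd s$. Multiply by $\ind_K(Z)$ and take expectations. Since $Z=Z_s\cos s+Y_s\sin s$, and $(Z_s,Y_s)$ has the same law as $(Z,Y)$, Fubini's theorem gives
\begin{equation}\label{e:rot}
 \nu(K)\,\E g(Z)-\E[\ind_K(Z)g(Z)]
 =\int_0^{\pi/2}\E\big[\ind_K(Z\cos s+Y\sin s)\,\langle v(Z),Y\rangle\big]\dd s.
\end{equation}

\emph{Reflection.} Fix $s$ and condition on $Z=x$. Write $v=v(x)$, which we may assume is nonzero, and $h(y)=\ind_K(x\cos s+y\sin s)$. The reflection $y^*=y-2\langle v,y\rangle v/\|v\|^2$ preserves $\nu$ and reverses the sign of $\langle v,y\rangle$. Therefore
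\[
 \E[h(Y)\langle v,Y\rangle]=\E\big[(h(Y)-h(Y^*))\,\langle v,Y\rangle_+\big].
\]
If $\langle v,y\rangle>0$, then $y-y^*$ is a positive multiple of $v$ and lies in $T$. Since $K+T\subseteq K$, this gives $h(y)\ge h(y^*)$. So the integrand in (\ref{e:rot}) is nonnegative, which proves (\ref{e:cov}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:main}}]
Let $q$ be the $\alpha$ quantile of $F_T$. By continuity, $F_T(q-)=F_T(q)=\alpha$. Let $\xi_n$ be the $\alpha$ quantile of $R_n$ under $\Pi_n$, and set
\[
 W_n=\sup\nolimits_{\Theta_I}R_n-(\xi^{mc}_{n,\alpha}-\xi^{post}_{n,\alpha}).
\]
As $Q_n-R_n$ does not depend on $\theta$, the event $\{\Theta_I\subseteq\wh\Theta_\alpha\}$ equals $\{W_n\le\xi_n\}$. As $U_n=-t_n$ on $\Theta_I$, Assumptions \ref{a:quad} and \ref{a:mc} give $W_n=\|\T\V_n\|^2+o_\p(1)\rightsquigarrow F_T$.

\emph{Part (i).} Fix $z<w<q$. Wpa1, every $\theta\in\Theta_{osn}$ with $R_n(\theta)\le z$ satisfies $\|U_n(\theta)\|^2\le z+\varepsilon_n\le w$. Since $t_n=O_\p(1)$ and $k_n\to\infty$, wpa1 all such $\theta$ also satisfy $\sqrt n\gamma(\theta)\in C_n\subseteq T$. For them, $U_n(\theta)$ lies in
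\[
 A_n=\{u\in T-t_n:\|u\|^2\le w\}.
\]
If $\nu(T)>0$, Lemmas \ref{l:post} and \ref{l:cone} bound the posterior mass of these $\theta$ by $\rho_nF_T(w)$. If $\nu(T)=0$, they have $\gamma(\theta)$ in the null set $T$, so their prior and posterior mass is zero by Assumption \ref{a:prior}(ii). In both cases, Assumption \ref{a:rate} gives
\begin{equation}\label{e:lower}
 \Pi_n(R_n\le z)\le F_T(w)+o_\p(1).
\end{equation}
Because $F_T(w)<\alpha$, we have $\xi_n\ge z$ wpa1. Hence
\[
 \liminf_n\p(W_n\le\xi_n)\ge\liminf_n\p(W_n<z)\ge F_T(z-).
\]
Letting $z\uparrow q$ proves (i).

\emph{Part (ii).} Fix $q<w<z$. Wpa1, every $\theta\in\Theta_{osn}$ with $R_n(\theta)>z$ satisfies $\|U_n(\theta)\|^2>w$. Now $\nu(T-t_n)=1$ and $F_T$ is the $\chi^2_d$ distribution function. So Lemma \ref{l:post} with $A=\{u:\|u\|^2>w\}$ and Assumption \ref{a:rate} give
\begin{equation}\label{e:upper}
 \Pi_n(R_n>z)\le1-F_T(w)+o_\p(1).
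\end{equation}
Because $F_T(w)>\alpha$, we have $\xi_n\le z$ wpa1. Hence $\limsup_n\p(W_n\le\xi_n)\le F_T(z)$. Letting $z\downarrow q$ and using (i) proves (ii).
\end{proof}

\subsection{Proofs of the by-products}

\begin{proof}[\textbf{Proof of Theorem \ref{t:sing}}]
Define $a_n$ and $b_n$ from the joint density. Integrating over $\gamma_\perp\in D_n$ multiplies the right sides of both (\ref{e:num}) and (\ref{e:den}) by $J_n=\int_{D_n}e^{-f_{n,\perp}(y)}\dd y$. This factor is finite for large $n$, since $D_n$ is bounded. It is positive wpa1, since $J_n=0$ forces $\Pi_n(\Theta_{osn})=0$. It therefore cancels, and Lemma \ref{l:post} still holds.

The rest of the proof of Theorem \ref{t:main}(i) uses the expansion in only two ways: $\|U_n\|^2\le R_n+\varepsilon_n$ on $\Theta_{osn}$, and $|R_n-\|t_n\|^2|\le\varepsilon_n$ on $\Theta_I$. These remain true because $f_{n,\perp}\ge0$ and $f_{n,\perp}(0)=0$.
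\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:sub}}]
The set $\{u:f(-u)\le w\}$ has $\nu$-measure $G(w)$. Apply Lemma \ref{l:post} to this set and to its complement. By (\ref{e:profile}) and Assumption \ref{a:rate}, we obtain (\ref{e:lower}) for $z<w$ and (\ref{e:upper}) for $w<z$, with $(S_n,G)$ in place of $(R_n,F_T)$.

Let $\xi_n$ be the posterior $\alpha$ quantile of $S_n$. Let $W_n$ be the common value of $S_n$ on $\Theta_I$ minus the Monte Carlo error in the cutoff. Then $M_I\subseteq\wh M_\alpha$ exactly when $W_n\le\xi_n$, and $W_n=f(\V_n)+o_\p(1)\rightsquigarrow G$. The arguments following (\ref{e:lower}) and (\ref{e:upper}) now apply without change, with $q$ the $\alpha$ quantile of $G$.
\end{proof}

\end{document}
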